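# Minimal Local Inputs/Outputs for a Networked System with Prescribed Subsystem Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local output selection is studied for a network of linear time invariant subsystems. The subsystem state transition matrices and the connection matrix are prescribed, and the remaining subsystem matrices are free up to a rank bound on direct feedthrough. A min-max formula is obtained for the smallest attainable dimension of the unobservable subspace. When every subsystem has a path to a sensor, it also gives the Jordan structure of the unobservable dynamics of a generic design. A necessary and sufficient cut condition follows for the numbers of local outputs with which the network can be made observable. It shows that the known subsystem-wise bound by geometric multiplicities is not sufficient in general. The minimal total number of outputs is given explicitly when one eigenvalue attains the maximum geometric multiplicity in every subsystem. For general rational data with $K$ distinct subsystem eigenvalues, this number can be approximated in polynomial time within a factor $1+\ln(K+1)$, while a factor $(1-\varepsilon)\ln K$ is NP-hard. Dual results hold for inputs.

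## I. Introduction

A large networked system is often assembled from subsystems with known internal dynamics, along links that are fixed by geography or hardware. Its sensors and actuators are local, in that each is attached to one subsystem. A basic design question is how many of them each subsystem needs for the whole network to be observable or controllable.

For a lumped system, the minimal number of outputs is the maximum geometric multiplicity of its state transition matrix (STM) [1], [2]. Zhou [3] carried this question over to the network model of [4]. Let $p_i$ be this multiplicity for the $i$-th subsystem, and let $m_{yi}$ and $m_{zi}$ be its numbers of external and internal outputs. The main theorem of [3] states that an observable network can be constructed if and only if

$$m_{yi}+m_{zi}\ge p_i\qquad\text{for every } i. \tag{1}$$

Restrictions on the subsystem connection matrix (SCM) and on connection strengths are left open there. Moreover, the sufficiency proof uses a normal rank hypothesis which forces each subsystem to have at least as many external outputs as internal inputs. Without that hypothesis, (1) is not sufficient. Example II below is a strongly connected network of $N$ subsystems which satisfies (1) with no sensor, but needs $N-2$ sensors.

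Later work has mostly addressed verification. Rank conditions for a network with known parameters are derived in [5], and a Kalman decomposition respecting the network is developed in [6]. For identical subsystems, it is shown in [7] that certain modes force a fraction of each weakly connected part to be actuated. Closest to our problem are the theory of mixed matrices [8] and the structural controllability tests of [9]. For given output numbers, our feasibility question falls within these frameworks, so neither its genericity nor its polynomial time decidability is claimed as new. To our knowledge, however, the feasible output numbers have not been described in terms of subsystem multiplicities, and their minimal sum has not been determined.

For prescribed subsystem STMs and an arbitrary prescribed real SCM, this paper proves the following.

- The smallest attainable unobservable dimension is given by a formula involving only dimensions, the Jordan structures of the subsystem STMs and ranks of block submatrices of the SCM (Theorem 1 and Remark I).
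- A cut condition characterizes all feasible output numbers, under any bound on connection strengths that leaves a nonempty open set of designs (Theorem 2). Condition (1) comes from the cuts consisting of a single subsystem.
- For strongly connected networks with unrestricted feedthrough, these single-subsystem cuts and one sensor suffice for all STMs exactly when the SCM satisfies a Hall-type condition (Theorem 3).
- The minimal total number of outputs has an explicit formula when one eigenvalue attains every $p_i$ (Theorem 4). For general rational data, its approximation threshold is logarithmic in the number of distinct eigenvalues unless P = NP (Theorem 5).

The correct form of (1) for a freely chosen SCM is also obtained (Corollary 1).

Several ideas are borrowed. The separation into a path condition and a rank condition goes back to [10], and generic dimensions of controllable subspaces to [11]. Our cuts resemble the partition criterion for decentralized fixed modes [12], and our integer potentials resemble the dual variables of weighted matroid intersection [8]. The main proof adapts the second Wong sequence [13], [14] to modules over a truncated polynomial ring. Set cover and greedy selection were used for minimal controllability in [15].

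Section II formulates the problem. Section III determines the unobservable subspace, Section IV treats output selection, and Section V concludes. Proofs are collected in the appendix.

We write $\mathcal V=\{1,\dots,N\}$ and $\bar S=\mathcal V\setminus S$. For a vector $w$ indexed by $\mathcal V$, we put $w(U)=\sum_{i\in U}w_i$. The symbols $\mathbf{diag}$ and $\mathbf{col}$ denote block diagonal and stacked matrices. All dimensions are taken over $\mathbb C$.

## II. Problem Formulation and Some Preliminaries

As in [3], [4], the $i$-th subsystem is

$$
\begin{bmatrix}x(t+1,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}A_{TT}(i)&A_{TS}(i)&B_T(i)\\ A_{ST}(i)&A_{SS}(i)&B_S(i)\\ C_T(i)&C_S(i)&D(i)\end{bmatrix}
\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix}.
$$

The stacked internal inputs and outputs satisfy $v(t)=\Phi z(t)$, where $\Phi$ is the SCM. The five vectors of subsystem $i$ have dimensions $m_{xi}\ge1$ and $m_{vi},m_{zi},m_{ui},m_{yi}\ge0$. We abbreviate $m_i=m_{yi}$ and $n=\sum_i m_{xi}$. A subsystem matrix written without its index denotes the corresponding block diagonal matrix.

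**Assumption 1.** The real matrices $A_{TT}(i)$ and $\Phi$ are prescribed. ◇

**Assumption 2.** The rank of $\mathbf{col}\{A_{SS}(i),C_S(i)\}$ is at most a prescribed integer $\rho_i$, with $0\le\rho_i\le m_{vi}$. ◇

When $\rho_i=m_{vi}$ for all $i$, the feedthrough is called *unrestricted*. This is the setting of [3]. The choice $\rho_i=0$ forbids direct feedthrough in subsystem $i$.

A *design* is a choice of real matrices $A_{TS}(i)$, $A_{ST}(i)$, $A_{SS}(i)$, $C_T(i)$, $C_S(i)$ which satisfies Assumption 2 and is well-posed, that is, $I-\Phi A_{SS}$ is invertible. The network then has the STM and output matrix

$$
A=A_{TT}+A_{TS}(I-\Phi A_{SS})^{-1}\Phi A_{ST},\qquad
C=C_T+C_S(I-\Phi A_{SS})^{-1}\Phi A_{ST}.
$$

Let $\mathcal N\subseteq\mathbb C^n$ be the unobservable subspace of $(A,C)$.

**Problem.** For given $m=(m_1,\dots,m_N)$, find the minimum of $\dim\mathcal N$ over all designs. Call $m$ *feasible* if this minimum is zero. Find all feasible $m$, and the smallest value $m^*$ of $m(\mathcal V)$ among them. ◇

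Let $\Lambda$ be the set of eigenvalues of $A_{TT}$, and put

$$
g_{\lambda,i}=\dim\ker(\lambda I-A_{TT}(i)),\qquad p_i=\max_\lambda g_{\lambda,i},\qquad q_i=m_{xi}+\rho_i .
$$

Let $r(S,U)$ be the rank of the submatrix of $\Phi$ with the rows of the subsystems in $S$ and the columns of those in $U$. We call $\Phi$ a *selection matrix* if each row is a standard unit vector, as assumed in [3]. In that case, $r(S,U)$ counts the distinct scalar signals emitted in $U$ and received in $S$.

The network graph has an arc $j\to i$ when $r(\{i\},\{j\})>0$. A *sink component* is a strongly connected component with no outgoing arc. Subsystem $i$ is *sensed* if $m_i>0$. We shall use the following condition, in which paths of length zero are allowed.

**(P)** Every subsystem has a path to a sensed subsystem. Equivalently, every sink component contains a sensed subsystem.

To parametrize designs, write $A_{SS}(i)=H_i'G_i'$ and $C_S(i)=E_i'G_i'$, where $G_i'$ has $\rho_i$ rows. Set

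$$
G_i=\mathbf{col}\{A_{TS}(i),G_i'\},\qquad H_i=[A_{ST}(i)\;\;H_i'],\qquad E_i=[C_T(i)\;\;E_i'],
$$

and let $\theta$ list their entries. A property holds for a *generic design* if it holds for all real $\theta$ outside the zero set of a nonzero polynomial, possibly with complex coefficients. Such parameters form an open dense set whose complement has measure zero. Well-posedness is generic, as it holds at $\theta=0$.

With $P_i(s)=\mathbf{diag}\{sI-A_{TT}(i),I_{\rho_i}\}$, define the following variant of the pencil of [4]:

$$
M_\theta(s)=\begin{bmatrix}P(s)&-G\\ E&0\\ -\Phi H&I\end{bmatrix}. \tag{2}
$$

It acts on pairs $(\xi,v)$, where $\xi_i$ has $q_i$ entries and $v_i$ has $m_{vi}$ entries.

**Lemma 1.** Let $\lambda\in\mathbb C$, $L\ge1$ and $\mathcal R_L=\mathbb C[\tau]/(\tau^L)$. For every design, the kernel of $M_\theta(\lambda+\tau)$ on vectors over $\mathcal R_L$ has dimension $\dim(\mathcal N\cap\ker(\lambda I-A)^L)$. The kernel of $P_i(\lambda+\tau)$ has dimension $\dim\ker(\lambda I-A_{TT}(i))^L$. ◇

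The next fact is standard.

**Lemma 2.** If two complex matrices satisfy $\operatorname{rank}(X+\epsilon X')\le\operatorname{rank}X$ for all $\epsilon\in\mathbb C$, then $X'\ker X\subseteq\operatorname{im}X$. ◇

We also use four published results.

**Lemma 3.**

(a) (Rado's theorem in defect form [16].) Let $Z_1,\dots,Z_\gamma$ be disjoint subsets of a matroid with rank function $\operatorname{rk}$. The largest size of an independent subset of their union with at most one element in each $Z_j$ is $\min_{J\subseteq\{1,\dots,\gamma\}}\{\operatorname{rk}(\bigcup_{j\in J}Z_j)+\gamma-|J|\}$.

(b) [17] Let $\phi\not\equiv0$ be a nondecreasing, integer valued submodular function on a finite set $\mathcal O$, with $\phi(\emptyset)=0$. Greedy selection finds a set $Z$ with $\phi(Z)=\phi(\mathcal O)$ whose size is within a factor $1+\ln\max_o\phi(\{o\})$ of the minimum.

(c) [18] For every $\varepsilon\in(0,1)$, approximating set cover on $k$ elements within $(1-\varepsilon)\ln k$ is NP-hard.

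(d) [19] An integer valued submodular function on the lattice $\{0,\dots,L\}^k$, given by an evaluation oracle, can be minimized in time polynomial in $k$, $L$ and the bit size of its values. ◇

## III. Subsystem Connections and the Unobservable Subspace

For $\lambda\in\mathbb C$ and an integer $h$, define

$$
\kappa_{\lambda,i}(h)=\begin{cases}\dim\ker(\lambda I-A_{TT}(i))^h,&h\ge0,\\ q_ih,&h<0.\end{cases}
$$

Attach two nonnegative integers $a_i$ and $b_i$ to each subsystem. They may be viewed as potentials at its input and its output. With the level sets $S_\ell=\{i:a_i\ge\ell\}$ and $U_\ell=\{i:b_i\ge\ell\}$, put

$$
F_\lambda(a,b)=\sum_{i=1}^N\big[\kappa_{\lambda,i}(b_i-a_i)-m_ib_i\big]-\sum_{\ell\ge1}r(\bar S_\ell,U_\ell), \tag{3}
$$

$$
d_L(\lambda)=\max_{a,b\in\{0,\dots,L\}^N}F_\lambda(a,b). \tag{4}
$$

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) For each $\lambda\in\mathbb C$ and $L\ge1$, every design satisfies

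$$
\dim\big(\mathcal N\cap\ker(\lambda I-A)^L\big)\ge d_L(\lambda),
$$

and a generic design attains equality.

(b) Suppose also that (P) holds. Then, for a generic design, all eigenvalues of $A|_{\mathcal N}$ lie in $\Lambda$, and $A|_{\mathcal N}$ has exactly $d_L(\lambda)-d_{L-1}(\lambda)$ Jordan blocks of size at least $L$ at $\lambda\in\Lambda$, for $1\le L\le n$. In particular,

$$
\min\dim\mathcal N=\sum_{\lambda\in\Lambda}d_n(\lambda). \tag{5}
$$

◇

**Remark I.** If (P) fails, let $W$ be the set of subsystems with no path to a sensed one. Then $m(W)=0$ and $r(\bar W,W)=0$, so the states in $W$ affect neither the outputs nor the other subsystems. Hence $\min\dim\mathcal N$ equals $m_x(W)$ plus the value of (5) for the subnetwork on $\bar W$, which satisfies (P). ◇

**Example I.** Two cascades, of total orders $n_1$ and $n_2$, end in a common hub $h$. Each cascade subsystem has one nilpotent Jordan block as its STM, and sends one scalar signal to its successor. The hub has the scalar STM $1$ and the only external output.

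The last sum in (3) is now $\sum_{j\to i}\max\{0,b_j-a_i\}$. At $\lambda=0$, the hub contributes at most $-a_h$. By telescoping, the $k$-th cascade and its links contribute at most $\min\{n_k,a_h\}$. Thus $F_0\le\beta:=\min\{n_1,n_2,L\}$. Potentials rising from $0$ to $a_h=b_h=\beta$ along each cascade attain this bound. Also $d_1(1)=0$. The generic unobservable dynamics is therefore one nilpotent Jordan block of size $\min\{n_1,n_2\}$, which may exceed the order of every subsystem. ◇

## IV. Minimal Local Input/Output Selection with Prescribed Connections

The case $L=1$ of Theorem 1 leads to the exact replacement for (1).

**Theorem 2.** Under Assumptions 1 and 2, $m$ is feasible if and only if (P) holds and

$$
g_\lambda(U\setminus S)\le m(U)+r(\bar S,U)+q(S\setminus U) \tag{6}
$$

for all $\lambda\in\Lambda$ and $S,U\subseteq\mathcal V$. In that case a generic design is observable. With unrestricted feedthrough, only the pairs $S\subseteq U$ need to be checked, and the last term of (6) then vanishes. ◇

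**Remark II.** Since generic designs are dense, the same condition applies when the design is confined to any nonempty relatively open set of designs. This covers strict upper and lower bounds on connection strengths, and strict sign constraints. If only a zero pattern is prescribed for $\Phi$, then $r$ is replaced by its maximum over the pattern. These finitely many maxima are attained simultaneously. ◇

**Remark III.** Put $f_i=r(\mathcal V,\{i\})\le m_{zi}$. The choice $S=\emptyset$, $U=\{i\}$ in (6) gives

$$
m_i+f_i\ge p_i\qquad\text{for every } i. \tag{7}
$$

For a selection matrix without zero columns, $f_i=m_{zi}$, and (7) is (1). Suppose in addition that $m_i\ge m_{vi}$ for all $i$ and that the feedthrough is unrestricted. Then $r(\bar S,U)\ge m_z(U)-m(S)$, so (1) implies (6) for $S\subseteq U$. It also implies (P), since every unsensed subsystem emits a signal and every receiver is sensed. This recovers the result of [3] in the range covered by its proof. ◇

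**Example II.** Take $N\ge3$ scalar subsystems with the same STM $\lambda$. A hub broadcasts one signal to all the others, and each of them returns one signal to the hub. As $p_i=m_{zi}=1$, condition (1) holds for every $m$. But (6), with $U=\mathcal V$ and $S$ consisting of the hub, gives $m(\mathcal V)\ge N-2$. This can be checked directly: the rows of $A-\lambda I$ outside the hub are multiples of one row, so $\operatorname{rank}(A-\lambda I)\le2$. ◇

Theorem 2 also answers the question when the SCM is free.

**Corollary 1.** Let the STMs, $m_i$ and $m_{zi}$ be given. Let the $m_{vi}$ and a selection matrix $\Phi$ be freely chosen, with unrestricted feedthrough. Then an observable network exists if and only if (1) holds and $m(\mathcal V)\ge1$. If no subsystem may be connected to itself, an observable network exists if and only if, in addition,

$$
p_i\le m(\mathcal V)+\sum_{j\ne i}m_{zj}\qquad\text{for every } i. \tag{8}
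$$

◇

We return to a prescribed SCM and ask when the local condition (7) is enough. Call $\Phi$ *balanced* if

$$
r(J,\mathcal V)\ge f(J)\qquad\text{for all } J\subseteq\mathcal V.
$$

For a selection matrix without zero columns, this says that each group of subsystems receives at least as many distinct signals as it emits. Every permutation matrix with $m_{vi}=m_{zi}$ for all $i$ is balanced.

**Theorem 3.** Let the feedthrough be unrestricted. If $\Phi$ is balanced, then $m$ is feasible if and only if (P) and (7) hold. If the network graph is strongly connected and $\Phi$ is not balanced, then there are subsystem STMs and an infeasible $m$ for which (P) and (7) hold. ◇

Now consider the total number of outputs. Let $c(U)$ be the number of sink components disjoint from $U$. For an integer vector $w$ with $0\le w_i\le m_{xi}$, define

$$
e_w(S,U)=w(U\setminus S)-q(S\setminus U)-r(\bar S,U),
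$$

$$
\delta_w(m)=\max_{S,U}\{e_w(S,U)-m(U)\},\qquad
\mu(w)=\max_{S,U}\{e_w(S,U)+c(U)\}.
$$

The choice $S=U=\emptyset$ shows that $\delta_w(m)\ge0$. The inequalities (6) say that $\delta_{g_\lambda}(m)=0$ for all $\lambda\in\Lambda$.

**Theorem 4.** Under Assumptions 1 and 2,

$$
\max_{\lambda\in\Lambda}\mu(g_\lambda)\le m^*\le\mu(p).
$$

In particular, $m^*=\mu(p)$ if $g_\lambda=p$ for some $\lambda$, for instance if all subsystem STMs are equal. ◇

Thus $\mu(p)$ is the best possible upper bound that uses only the orders and maximum geometric multiplicities of the STMs. For general spectra, outputs can be allocated as follows.

**Algorithm for Selecting Local Outputs.** Let $\psi(m)$ be $\sum_{\lambda\in\Lambda}\delta_{g_\lambda}(m)$ plus the number of sink components with no sensed subsystem.

1. Start from $m=0$.
2. While $\psi(m)>0$, add one output to a subsystem at which this lowers $\psi$ the most.

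By Theorem 2, the final $m$ is feasible. Drawing $\theta$ from any probability density then gives an observable network with probability one.

**Theorem 5.** Let the STMs and $\Phi$ be rational.

(a) The numbers $d_L(\lambda)$, for $\lambda\in\Lambda$ and $L\le n$, can be computed in polynomial time. The algorithm runs in polynomial time and returns a feasible $m$ with $m(\mathcal V)\le(1+\ln(|\Lambda|+1))\,m^*$.

(b) For every $\varepsilon\in(0,1)$, approximating $m^*$ within a factor $\max\{1,(1-\varepsilon)\ln|\Lambda|\}$ is NP-hard. This remains true when the graph is strongly connected, $\Phi$ is a selection matrix, the feedthrough is unrestricted, and every $p_i$ equals one. ◇

**Remark IV.** Transposing all subsystem matrices and $\Phi$ turns controllability into observability. All results therefore apply to local inputs, with $m_i=m_{ui}$, with $\Phi^T$ in place of $\Phi$, with $m_{vi}$ and $m_{zi}$ exchanged, and with the rank bound imposed on $[A_{SS}(i)\;B_S(i)]$. Statements about selection matrices then concern $\Phi^T$. ◇

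## V. Concluding Remarks

For prescribed subsystem STMs and a prescribed SCM, we have determined the smallest attainable unobservable dimension and all feasible numbers of local outputs. Besides the multiplicities within each subsystem, the answer depends on which subsystems share an eigenvalue and on the ranks of the cuts between them. The results require the free matrices of different subsystems to be chosen independently, and they do not bound the observability Gramian. Shared parameters and quantitative observability margins remain to be studied.

## Appendix: Proof of Some Technical Results

**Proof of Lemma 1.** Write $\xi_i=\mathbf{col}\{x_i,w_i\}$. The kernel equations of (2) give $w_i=G_i'v_i$, and then $(I-\Phi A_{SS})v=\Phi A_{ST}x$. So $x$ determines $v$ and $w$, and the remaining equations are

$$
((\lambda+\tau)I-A)x=0,\qquad Cx=0.
$$

For $x=\sum_{k<L}x^{(k)}\tau^k$, these read $(A-\lambda I)x^{(k)}=x^{(k-1)}$ and $Cx^{(k)}=0$, with $x^{(-1)}=0$. Hence $x\mapsto x^{(L-1)}$ is a linear bijection from their solutions onto $\mathcal N\cap\ker(\lambda I-A)^L$. The same computation without the output equation proves the second claim. ◇

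**Proof of Lemma 2.** Let $Xu_1,\dots,Xu_k$ be a basis of $\operatorname{im}X$. Suppose $Xu=0$ and $X'u\notin\operatorname{im}X$. For small $\epsilon\ne0$, the vectors $(X+\epsilon X')u_j$ together with $(X+\epsilon X')u=\epsilon X'u$ are linearly independent. This contradicts the rank hypothesis. ◇

**Proof of Theorem 1.** Complex parameters $\theta$ are allowed throughout. Fix $\lambda$ and $L$, write $\mathcal R=\mathcal R_L$, and let $T(\theta)$ be the $\mathcal R$-linear map $M_\theta(\lambda+\tau)$. Then $T(\theta)=T_0+\Delta(\theta)$, where

$$
T_0(\xi,v)=(P(\lambda+\tau)\xi,\,0,\,v),\qquad
\Delta(\theta)(\xi,v)=(-Gv,\,E\xi,\,-\Phi H\xi),
$$

and $\Delta$ is linear in $\theta$.

*Step 1: a family of subspaces.* The ideals of $\mathcal R$ are $\mathcal I_h=\tau^{L-h}\mathcal R$ for $0\le h\le L$. They form a chain, and $\dim\mathcal I_h=h$. Below, $\mathcal I_h^k$ denotes the set of $k$-vectors with entries in $\mathcal I_h$. For $a,b\in\{0,\dots,L\}^N$, define submodules of the domain and the codomain of $T(\theta)$ by

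$$
\mathcal X(a,b)=\Big(\bigoplus_i\mathcal I_{b_i}^{q_i}\Big)\oplus\Big(\bigoplus_i\mathcal I_{a_i}^{m_{vi}}\Big),
$$

$$
\mathcal W(a,b)=\Big(\bigoplus_i\mathcal I_{a_i}^{q_i}\Big)\oplus\Big(\bigoplus_i\mathcal I_{b_i}^{m_i}\Big)\oplus\Phi\Big(\bigoplus_i\mathcal I_{b_i}^{m_{zi}}\Big).
$$

As $G$, $E$ and $H$ are block diagonal,

$$
\Delta(\theta)\mathcal X(a,b)\subseteq\mathcal W(a,b)\qquad\text{for all }\theta. \tag{a.1}
$$

Put $\mathcal Y(a,b)=\mathcal X(a,b)\cap T_0^{-1}\mathcal W(a,b)$, where the inverse denotes a preimage. We claim that

$$
\dim\mathcal Y(a,b)-\dim\mathcal W(a,b)=F_\lambda(a,b). \tag{a.2}
$$

The conditions defining $\mathcal Y(a,b)$ involve each $\xi_i$ and $v$ separately. Those on $\xi_i$ are $\xi_i\in\mathcal I_{b_i}^{q_i}$ and $P_i(\lambda+\tau)\xi_i\in\mathcal I_{a_i}^{q_i}$.

If $b_i\le a_i$, the second condition is automatic, and the solution space has dimension $q_ib_i$. If $b_i>a_i$, the solution space contains $\mathcal I_{a_i}^{q_i}$, and the quotient is the kernel of $P_i(\lambda+\tau)$ over $\mathcal I_{b_i}/\mathcal I_{a_i}\cong\mathcal R_{b_i-a_i}$. By Lemma 1, the dimension is $q_ia_i+\kappa_{\lambda,i}(b_i-a_i)$ in both cases. Summing over $i$ and subtracting the dimensions of the first two summands of $\mathcal W(a,b)$ gives the first sum in (3).

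Let $\mathbb C_v^S$ and $\mathbb C_z^U$ be the spaces of internal input and output vectors supported on $S$ and on $U$. Projection onto the rows in $\bar S$ shows that

$$
\dim\Phi\mathbb C_z^U-\dim(\mathbb C_v^S\cap\Phi\mathbb C_z^U)=r(\bar S,U). \tag{a.3}
$$

For $1\le\ell\le L$, the coefficient of $\tau^{L-\ell}$ in $v$ ranges over $\mathbb C_v^{S_\ell}\cap\Phi\mathbb C_z^{U_\ell}$. In the third summand of $\mathcal W(a,b)$, this coefficient ranges over $\Phi\mathbb C_z^{U_\ell}$. Different coefficients are independent in both spaces. Summing (a.3) over $\ell$ proves (a.2).

*Step 2: the lower bound.* By (a.1), every $T(\theta)$ maps $\mathcal Y(a,b)$ into $\mathcal W(a,b)$. Thus (a.2) gives $\dim\ker T(\theta)\ge d_L(\lambda)$ for all $\theta$.

*Step 3: attainment.* Let $r^*$ be the largest rank of $T(\theta)$ as a complex linear map. It is attained on a nonempty Zariski open set $\Omega$. Call a pair $(a,b)$ *absorbed* if

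$$
\dim\big(\operatorname{im}T(\theta)+\mathcal W(a,b)\big)\le r^* \tag{a.4}
$$

for all complex $\theta$. The pair $(0,0)$ is absorbed. Fix an absorbed pair $(a,b)$ that is maximal in the componentwise order, and write $\mathcal W=\mathcal W(a,b)$.

Let $\theta\in\Omega$. Then $\mathcal W\subseteq\operatorname{im}T(\theta)$, so the submodule $\mathcal K(\theta)=T(\theta)^{-1}\mathcal W$ satisfies

$$
\dim\ker T(\theta)=\dim\mathcal K(\theta)-\dim\mathcal W. \tag{a.5}
$$

For any parameter vector $\eta$, consider the maps

$$
X(u,w)=T(\theta)u-w,\qquad X'(u,w)=\Delta(\eta)u,
$$

where $u$ ranges over the domain of $T(\theta)$ and $w\in\mathcal W$. The image of $X+\epsilon X'$ is $\operatorname{im}T(\theta+\epsilon\eta)+\mathcal W$. By (a.4), its dimension is at most $r^*=\operatorname{rank}X$. Lemma 2 therefore gives

$$
\Delta(\eta)\mathcal K(\theta)\subseteq\operatorname{im}T(\theta)\qquad\text{for all }\eta. \tag{a.6}
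$$

Let $(a',b')$ be the smallest pair with $\mathcal K(\theta)\subseteq\mathcal X(a',b')$. As $(\xi,v)$ runs through the module $\mathcal K(\theta)$, each of its entries runs through an ideal. The sum of these ideals is $\mathcal I_{a_i'}$ for the entries of $v_i$, and $\mathcal I_{b_i'}$ for those of $\xi_i$.

Take $\eta$ with a single nonzero entry. If that entry is in $G_i$, then $\Delta(\eta)$ copies a chosen entry of $v_i$, up to a scalar, into a chosen row of the $i$-th block of its first component. Entries of $E_i$ and $H_i$ act in the same way on $\xi_i$, the latter followed by $\Phi$. Hence

$$
\sum_\eta\Delta(\eta)\mathcal K(\theta)=\mathcal W(a',b').
$$

Writing $\vee$ for the componentwise maximum, we obtain from (a.6) that

$$
\mathcal W(a\vee a',b\vee b')=\mathcal W+\mathcal W(a',b')\subseteq\operatorname{im}T(\theta).
$$

The pair $(a',b')$ depends on $\theta$, but it takes only finitely many values. One value is therefore taken on a Zariski dense set $\Omega'\subseteq\Omega$. For this value, the pair $(a\vee a',b\vee b')$ satisfies (a.4) on $\Omega'$. Inequality (a.4) expresses the vanishing of certain minors, which are polynomials in $\theta$, so it then holds everywhere. Thus this pair is absorbed, and maximality gives $a'\le a$ and $b'\le b$.

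For $\theta\in\Omega'$, we now have $\mathcal K(\theta)\subseteq\mathcal X(a,b)$. By (a.1), the map $T_0=T(\theta)-\Delta(\theta)$ sends $\mathcal K(\theta)$ into $\mathcal W$, so $\mathcal K(\theta)\subseteq\mathcal Y(a,b)$. Equations (a.2) and (a.5) yield

$$
\dim\ker T(\theta)\le F_\lambda(a,b)\le d_L(\lambda).
$$

The rank is constant on $\Omega$, so Step 2 gives equality on all of $\Omega$. This set contains the nonvanishing set of a nonzero polynomial. Part (a) now follows from Lemma 1.

*Step 4: eigenvalues outside $\Lambda$.* Assume (P). Suppose that $M_\theta(s)(\xi,v)=0$ for some $s\notin\Lambda$ and some nonzero complex vector $(\xi,v)$. Let $S=\{i:v_i\ne0\}$ and $U=\{i:\xi_i\ne0\}$. Each $P_i(s)$ is invertible, so $U\subseteq S$. The equation $v=\Phi H\xi$ shows that $U\ne\emptyset$ and $v\in\mathbb C_v^S\cap\Phi\mathbb C_z^U$.

Fix such sets $S$ and $U$. Consider all pairs of a scalar $s$ and a projective point $[\xi:v]$ with these supports and with $v\in\Phi\mathbb C_z^U$. By (a.3), they form a variety of dimension at most

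$$
q(U)+r(\mathcal V,U)-r(\bar S,U).
$$

For each such pair, the linear map $\theta\mapsto\Delta(\theta)(\xi,v)$ has rank $q(S)+m(U)+r(\mathcal V,U)$. The parameters with $M_\theta(s)(\xi,v)=0$ therefore form an affine space of this codimension, or the empty set. By the fibre dimension theorem, the parameters arising from all these pairs lie in an algebraic set of codimension at least

$$
q(S\setminus U)+m(U)+r(\bar S,U).
$$

If $S\ne U$, the first term is positive. If $S=U$, then (P) implies that $U$ contains a sensed subsystem or has an outgoing arc, so one of the other terms is positive. There are finitely many pairs $(S,U)$. Hence a generic design has no unobservable eigenvalue outside $\Lambda$.

A generic design also attains equality in (a) simultaneously for all $\lambda\in\Lambda$ and $L\le n$. This gives its Jordan structure, and the lower bound in (a) then gives (5). ◇

**Proof of Theorem 2.** If $a$ and $b$ are the indicator vectors of $S$ and $U$, then

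$$
F_\lambda(a,b)=g_\lambda(U\setminus S)-q(S\setminus U)-m(U)-r(\bar S,U).
$$

So (6) holds for all $S,U$ exactly when $d_1(\lambda)=0$. Necessity follows from Theorem 1(a) and Remark I. Conversely, if (P) and (6) hold, Theorem 1(b) shows that $A|_{\mathcal N}$ has no eigenvalue for a generic design. Thus $\mathcal N=0$.

With unrestricted feedthrough, replace $S$ by $S\cap U$. The left side of (6) is unchanged, and the rank term grows by at most $m_v(S\setminus U)\le q(S\setminus U)$. The inequality for $(S\cap U,U)$ therefore implies the one for $(S,U)$. ◇

**Proof of Corollary 1.** Conditions (1) and $m(\mathcal V)\ge1$ are necessary by (7) and (P). Without self-connections, $r(\{i\},\mathcal V)\le\sum_{j\ne i}m_{zj}$. Hence (6), with $U=\mathcal V$ and $\bar S=\{i\}$, gives (8).

For sufficiency, send every signal to every subsystem that is allowed to receive it. Each unsensed subsystem has $m_{zi}\ge p_i\ge1$, so it has an arc to a sensed one, and (P) holds.

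It remains to check (6) for $S\subsetneq U$. If self-connections are allowed, or if $|\bar S|\ge2$, then $r(\bar S,U)=m_z(U)$, and (1) implies (6). Otherwise $\bar S=\{i\}$ and $U=\mathcal V$, and (8) implies (6). ◇

**Proof of Theorem 3.** Conditions (P) and (7) are always necessary. Let $\Phi$ be balanced and $S\subseteq U$. Deleting the columns of subsystem $j$ lowers the rank of a submatrix of $\Phi$ by at most $f_j$. Hence

$$
r(\bar S,U)\ge r(\bar S,\mathcal V)-f(\bar U)\ge f(\bar S)-f(\bar U)=f(U\setminus S).
$$

Summing (7) over $U\setminus S$ now gives (6).

Next, let the graph be strongly connected, and suppose $r(J,\mathcal V)<f(J)$. Then $J\ne\emptyset$ and $N\ge2$, so every $f_i$ is positive. Let $m$ be the indicator vector of $J$, and let $A_{TT}(i)$ be the zero matrix of order $m_i+f_i$. Both (P) and (7) hold. However,

$$
g_0(J)=|J|+f(J)>m(\mathcal V)+r(J,\mathcal V),
$$

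which violates (6) for $U=\mathcal V$ and $S=\bar J$. ◇

The last two proofs share a lemma. Let $\mathcal O=\mathcal V\times\{1,\dots,n\}$ index $n$ candidate outputs in each subsystem. For $Z\subseteq\mathcal O$, let $m_i^Z$ be the number of elements of $Z$ that belong to subsystem $i$.

**Lemma A1.** For every integer vector $w$ with $0\le w_i\le m_{xi}$, the function $\operatorname{rk}_w(Z)=\delta_w(0)-\delta_w(m^Z)$ is the rank function of a matroid on $\mathcal O$, and $\operatorname{rk}_w(\mathcal O)=\delta_w(0)$.

**Proof.** Consider the network with the same $\Phi$, $m_{xi}$ and $\rho_i$, but with STMs $\mathbf{diag}\{0_{w_i\times w_i},I\}$ and with outputs indexed by $\mathcal O$. Retaining only the outputs in $Z$ leaves $A$ unchanged and replaces $C$ by a row submatrix $C_Z$.

Apply Theorem 1(a), with $\lambda=0$ and $L=1$, to each of the finitely many sets $Z$. A single generic $\theta$ then satisfies

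$$
\dim(\ker A\cap\ker C_Z)=\delta_w(m^Z)\qquad\text{for all } Z.
$$

So $\operatorname{rk}_w(Z)$ is the rank of the rows of $C_Z$ restricted to $\ker A$, which is a matroid rank function. Finally, $w(\mathcal V)\le n$ gives $\delta_w(m^{\mathcal O})=0$. ◇

**Proof of Theorem 4.** A feasible $m$ satisfies $m(U)\ge e_{g_\lambda}(S,U)$ by (6), and $m(\bar U)\ge c(U)$ by (P). Adding these inequalities gives the lower bound.

For the upper bound, let $\mathcal C_1,\dots,\mathcal C_\gamma$ be the sink components. Put $Z_j=\mathcal C_j\times\{1,\dots,n\}$ and $Z_J=\bigcup_{j\in J}Z_j$.

In the maximum defining $\delta_p(m^{Z_J})$, a set $U$ that meets some $\mathcal C_j$ with $j\in J$ gives a value of at most $p(\mathcal V)-n\le0$. The pair $(\emptyset,\emptyset)$ gives $0$. The maximum is therefore attained at a set $U$ with $c(U)\ge|J|$, and so

$$
\delta_p(m^{Z_J})+|J|\le\mu(p).
$$

Apply Lemma 3(a) to the matroid with rank function $\operatorname{rk}_p$. It gives an independent set $Z'$, with elements in distinct sets $Z_j$, such that

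$$
|Z'|\ge\delta_p(0)+\gamma-\mu(p).
$$

Extend $Z'$ to a basis, which has $\delta_p(0)$ elements. Then add one element from each $Z_j$ not yet met. The resulting set $Z$ satisfies

$$
|Z|\le\delta_p(0)+\gamma-|Z'|\le\mu(p).
$$

The vector $m^Z$ satisfies (P), and $\delta_{g_\lambda}(m^Z)\le\delta_p(m^Z)=0$ for every $\lambda$. It is feasible by Theorem 2. ◇

**Proof of Theorem 5.** (a) The characteristic polynomials of the STMs can be factored over $\mathbb Q$ in polynomial time [20]. If $\pi$ is the minimal polynomial of $\lambda$, then

$$
\kappa_{\lambda,i}(h)=\frac{\dim\ker\pi(A_{TT}(i))^h}{\deg\pi}\qquad(h\ge0),
$$

because conjugate eigenvalues have the same Jordan structure. Thus $F_\lambda$ can be evaluated in polynomial time.

Each $\kappa_{\lambda,i}$ is concave on $\mathbb Z$, since its increments equal $q_i$ up to $h=0$, and are at most $m_{xi}$ and nonincreasing afterwards. Hence $-\kappa_{\lambda,i}(b_i-a_i)$ is submodular in $(a_i,b_i)$. Also,

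$$
r(\bar S,U)=\dim(\mathbb C_v^S+\Phi\mathbb C_z^U)-m_v(S)
$$

is submodular in $(S,U)$. Taking level sets turns componentwise maxima and minima into unions and intersections. So $-F_\lambda$ is submodular, and Lemma 3(d) computes $d_L(\lambda)$. This includes $\delta_{g_\lambda}(m)=d_1(\lambda)$.

Capping every $m_i$ at $n$ preserves (P) and (6). Thus $m^*$ is the smallest size of a set $Z\subseteq\mathcal O$ with $\psi(m^Z)=0$. By Lemma A1, the function $\phi(Z)=\psi(0)-\psi(m^Z)$ is a sum of $|\Lambda|+1$ matroid rank functions, the last of which counts the sink components met by $Z$. In particular, $\phi(\{o\})\le|\Lambda|+1$. The algorithm is greedy selection for $\phi$ and takes at most $Nn$ steps. Lemma 3(b) gives the stated ratio.

(b) Consider a set cover instance on the elements $1,\dots,k$, with nonempty sets whose union contains every element. Build a network with a hub $h$, one subsystem for each element $e$, and two subsystems $j$ and $j'$ for each set $j$.

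| Subsystem | STM | Signals emitted |
|---|---|---|
| $e$ | the scalar $e$ | one, received by every $j$ that contains $e$ |
| $j'$ | $\mathbf{diag}\{e:e\in j\}$ | one, received by $j$ |
| $j$ | the scalar $0$ | one, received by $h$ |
| $h$ | the scalar $-1$ | a separate one for each $e$ and each $j'$ |

The graph is strongly connected, $\Phi$ is a selection matrix, every $p_i$ equals one, and $|\Lambda|=k+2$. Let the feedthrough be unrestricted.

Suppose that $m$ is feasible. For an element $e$, take

$$
S=\{j:e\in j\},\qquad U=S\cup\{j':e\in j\}\cup\{e\}.
$$

At $\lambda=e$, we have $g_\lambda(U\setminus S)=|S|+1$ and $r(\bar S,U)=|S|$. Hence (6) forces $m(U)\ge1$. Select the set $j$ whenever $j$ or $j'$ is sensed, and select one set containing $e$ whenever $e$ is sensed. This gives a cover with at most $m(\mathcal V)$ sets.

Conversely, place one output at each subsystem $j$ of a cover. Then (P) holds. Let $S\subseteq U$, and call a signal *counted* if it is emitted in $U$ and received outside $S$. There are $r(\bar S,U)$ counted signals.

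The cycles $h\to j'\to j\to h$ use pairwise disjoint sets of signals. If such a cycle meets $U\setminus S$, it contains a counted signal: follow the cycle from a subsystem in $U\setminus S$ until it next arrives outside $S$, and take the last signal used. This proves (6) at $\lambda=-1$ and at $\lambda=0$.

At $\lambda=e$, the same argument supplies a distinct counted signal for each $j'\in U\setminus S$. If also $e\in U\setminus S$, choose a sensed $j$ containing $e$. Either $j\notin S$, and the signal of $e$ is a further counted signal, or $j\in S\subseteq U$, and $m(U)\ge1$. So (6) holds in every case.

It follows that $m^*$ is the minimal size of a cover. For large $k$, we have $\max\{1,(1-\varepsilon)\ln(k+2)\}\le(1-\varepsilon/2)\ln k$, and instances with bounded $k$ can be solved by enumeration. Lemma 3(c) completes the proof. ◇
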